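# A Short Proof of the Convex Representation of the Vectorial Mumford-Shah Functional

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Strekalovskiy, Chambolle and Cremers that their convex relaxation agrees with the vectorial Mumford-Shah functional on the graph functions of all $SBV$ maps. One explicit test field, with a single bump per channel, recovers both the gradient term and the jump term. No scalar representation theorem, channel weights or localization are needed. The argument computes the relaxation on graph functions for every measurable input image, and gives the Mumford-Shah energy whenever the image is continuous almost everywhere. This condition is absent from the original statement, and we show that for bounded images it is necessary. If Borel test fields are admitted, the identity holds for every Borel image.

## 1. Introduction

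### 1.1. The Representation Problem

Convex approaches to image segmentation replace the unknown function by its subgraph, and its energy by a maximal flux through the graph. Consider a bounded open set $\Omega\subset\mathbb R^n$, weights $\alpha,\lambda>0$ and a measurable image $f:\Omega\to\mathbb R^k$. The vectorial Mumford-Shah energy of $u\in SBV(\Omega;\mathbb R^k)$ is

$$
MS^{\alpha,\lambda}(u)=\int_\Omega|u-f|^2\,dx+\alpha\int_\Omega|\nabla u|^2\,dx+\lambda\,\mathcal H^{n-1}(J_u)\in[0,\infty]. \tag{1}
$$

A point of the jump set $J_u$ is charged once, however many channels jump there. Strekalovskiy, Chambolle and Cremers introduced a convex functional $\mathcal F$ of the $k$ graph functions $\mathbf 1_u=(\mathbf 1_{u_1},\dots,\mathbf 1_{u_k})$, defined as a supremum over smooth compactly supported fields. Their main result [11, Theorem 1] is

$$
\mathcal F(\mathbf 1_u)=MS^{\alpha,\lambda}(u)\qquad\text{for all }u\in SBV(\Omega;\mathbb R^k). \tag{2}
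$$

The substantial half is "$\ge$". It requires smooth, nearly optimal fields for a function whose jump set may be dense and whose energy may be infinite.

### 1.2. Related Work

The scalar representation is due to Alberti, Bouchitté and Dal Maso [1]. They found the flux formula and the conditions under which a field is optimal [1, Lemmas 2.10 and 3.2]. Our upper bound is theirs, in the vectorial form of [11], and our field is chosen to meet their optimality conditions. The fields in their identity [1, (1.6)] need not be continuous, so the optimal values can simply be prescribed. Continuous fields are used by Chambolle [8] and by Pock, Cremers, Bischof and Chambolle [9]. Semicontinuity conditions on the image already occur in [8], see [6, Remark 3.1].

The proof of (2) in [11] is the only one we know. It first rewrites the constraints with weights $m_i(x)$ that share $\lambda$ among the channels. It then expresses (1) as a supremum of sums of weighted scalar functionals. Finally, it represents each of these by a weighted version of the scalar theorem. The last two steps are stated there without proof, the final one with a reference to the methods of [1, 9].

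A general tool for suprema of this kind is to localize with partitions of unity and exchange supremum and integral, as in Bouchitté and Valadier [5]. We do not need it. Closer in spirit are the characterizations of $SBV$ by Ambrosio [3] and by Alberti and Mantegazza [2]. They separate gradients from jumps by composing $u$ with functions of small oscillation and large slope, and the primitive of our bump is such a function.

The identity (2) concerns graph functions only. Equality of the relaxed and original minima is a different question. Carioni and Patrini [7] recently reported a gap for the planar scalar Dirichlet problem.

### 1.3. Contributions

We smooth the *parameters* of an explicit field rather than the field itself. This has three advantages:

- **The proof is direct.** All channels are treated together, and the nonlocal constraint reduces to a norm bound on one vector. Beyond the basic structure of $SBV$ functions, we use only the chain rule and elementary measure theory. The scalar theorem comes out as the case $k=1$.
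- **Nothing extra is assumed about $u$ or $\Omega$.** The function may be unbounded, its energy infinite and $\partial\Omega$ irregular. The argument also covers the continuous data terms and superlinear convex regularizers of [11, Section 3.4], whenever the constraint set is nonempty.
- **The role of the image is identified.** No regularity of $f$ is specified in [11], and for general measurable $f$ the identity (2) is false. We compute $\mathcal F(\mathbf 1_u)$ for every measurable $f$. This gives (2) in every case where it is true, in particular when $f$ is continuous almost everywhere.

## 2. Preliminaries

For $u\in SBV(\Omega;\mathbb R^k)$, the derivative is the finite measure

$$
Du=\nabla u\,dx+(u^+-u^-)\otimes\nu_u\,\mathcal H^{n-1}\llcorner J_u .
$$

The set $J_u$ is Borel and Lebesgue-null, and on it $u^+\neq u^-$ and $|\nu_u|=1$. We fix Borel representatives of $u,\nabla u,u^\pm,\nu_u$, see [4, Chapters 3 and 4].

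We use the chain rule [4, Theorem 3.96] in the following form. If $U\in SBV(\Omega;\mathbb R^d)$ and $P\in C^1(\mathbb R^d;\mathbb R^n)$ is Lipschitz, then $P(U)\in BV(\Omega;\mathbb R^n)$ and

$$
D\big(P(U)\big)=\nabla P(U)\nabla U\,dx+\big(P(U^+)-P(U^-)\big)\otimes\nu_U\,\mathcal H^{n-1}\llcorner J_U . \tag{3}
$$

We also recall two standard approximation facts, with their proofs.

**(A)** *Let $\mu$ be a finite Borel measure on $\Omega$, and let $Z\subset\mathbb R^d$ be closed and convex with $0\in Z$. Every Borel map $w:\Omega\to Z$ is the $\mu$-a.e. limit of a sequence of $Z$-valued maps in $C_c^\infty(\Omega;\mathbb R^d)$.*

By Lusin's theorem, some map in $C_c(\Omega;\mathbb R^d)$ equals $w$ outside a set of measure at most $2^{-l}$. Compose it with the nearest-point projection onto $Z$, and mollify with uniform error at most $1/l$. The values stay in $Z$ by convexity, and the Borel-Cantelli lemma gives convergence as $l\to\infty$.

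**(B)** *Every lower semicontinuous $h\ge0$ on $\Omega\times\mathbb R$ is the pointwise limit of functions $r^l\in C_c^\infty(\Omega\times\mathbb R)$ with $0\le r^l\le h$.*

Take nonnegative $g^l\in C_c(\Omega\times\mathbb R)$ increasing to $h$. Mollify $\max(g^l-1/l,0)$ at a scale on which $g^l$ oscillates by less than $1/l$. The result is nonnegative and lies between $g^l-2/l$ and $g^l$.

## 3. The Convex Representation

### 3.1. The Relaxation and the Upper Bound

Fix $u\in SBV(\Omega;\mathbb R^k)$. Let $\mathbf 1_{u_i}$ be the indicator function of $\{(x,t):t<u_i(x)\}$, and put $\varrho_i(x,t)=(t-f_i(x))^2$. The relaxation of [11] takes the value

$$
\mathcal F(\mathbf 1_u)=\sup_{\sigma\in\mathcal K}\Phi(\sigma),\qquad 
\Phi(\sigma):=\sum_{i=1}^k\int_{\Omega\times\mathbb R}\sigma_i\cdot D\mathbf 1_{u_i}. \tag{4}
$$

Here $\mathcal K$ consists of the $k$-tuples of fields $\sigma_i=(\sigma_i^x,\sigma_i^t)\in C_c^\infty(\Omega\times\mathbb R;\mathbb R^n\times\mathbb R)$ satisfying

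$$
\sigma_i^t\ge\frac{|\sigma_i^x|^2}{4\alpha}-\varrho_i\quad\text{on }\Omega\times\mathbb R,\text{ for all } i, \tag{5}
$$

$$
\sum_{i=1}^k\Big|\int_{t_i}^{t_i'}\sigma_i^x(x,t)\,dt\Big|\le\lambda\quad\text{for all }x\in\Omega\text{ and }t_i<t_i'. \tag{6}
$$

By symmetry and continuity, (6) then holds for arbitrary $t_i,t_i'$.

For smooth compactly supported fields, the flux is given by

$$
\Phi(\sigma)=\sum_i\int_\Omega\big(\sigma_i^x(x,u_i)\cdot\nabla u_i-\sigma_i^t(x,u_i)\big)\,dx
+\int_{J_u}\sum_i\Big(\int_{u_i^-}^{u_i^+}\sigma_i^x\,dt\Big)\cdot\nu_u\,d\mathcal H^{n-1}. \tag{7}
$$

To verify this formula of [1], extend $\sigma$ by zero and set $P(x,z)=\sum_i\int_{-\infty}^{z_i}\sigma_i^x(x,t)\,dt$. This map is smooth and Lipschitz on $\mathbb R^n\times\mathbb R^k$. By the definition of the distributional derivative,

$$
\Phi(\sigma)=-\sum_i\int_\Omega\int_{-\infty}^{u_i}\operatorname{div}\sigma_i\,dt\,dx
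=-\int_\Omega(\operatorname{div}_xP)(x,u)\,dx-\sum_i\int_\Omega\sigma_i^t(x,u_i)\,dx .
$$

The map $x\mapsto P(x,u(x))$ has compact support in $\Omega$, so its divergence has integral zero. By (3) with $U(x)=(x,u(x))$, this reads

$$
0=\int_\Omega\Big((\operatorname{div}_xP)(x,u)+\sum_i\sigma_i^x(x,u_i)\cdot\nabla u_i\Big)dx+\int_{J_u}\big(P(x,u^+)-P(x,u^-)\big)\cdot\nu_u\,d\mathcal H^{n-1}.
$$

Adding the two equations gives (7).

Let $\underline\varrho_i\ge0$ be the largest lower semicontinuous function below $\varrho_i$ on $\Omega\times\mathbb R$. For $\sigma\in\mathcal K$, the continuous function $|\sigma_i^x|^2/(4\alpha)-\sigma_i^t$ lies below $\varrho_i$, hence below $\underline\varrho_i$. Insert this into (7), use $a\cdot p-|a|^2/(4\alpha)\le\alpha|p|^2$, and bound the jump integrand by (6). We obtain

$$
\mathcal F(\mathbf 1_u)\le E(u):=\sum_i\int_\Omega\underline\varrho_i(x,u_i)\,dx+\alpha\int_\Omega|\nabla u|^2\,dx+\lambda\,\mathcal H^{n-1}(J_u). \tag{8}
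$$

### 3.2. Contribution: One Bump per Channel

Suppose that $\sigma_i^x(x,\cdot)$ is a narrow bump. When it is centered at $u_i(x)$, the first integral in (7) sees its *height*. When it lies inside a jump, the second integral sees its *mass*. Constraint (6) limits only the mass, so a sufficiently narrow bump may have any height.

Accordingly, fix $\eta\in C_c^\infty((-1,1))$ with $0\le\eta\le1$ and $\eta(0)=\int\eta=1$, for instance a slight mollification of the indicator of $[-\frac12,\frac12]$. Given a width $\delta>0$, centers $c:\Omega\to\mathbb R^k$ and heights $q:\Omega\to Z_\delta$, where

$$
Z_\delta:=\Big\{q\in(\mathbb R^n)^k:\ \sum_i|q_i|\le\frac\lambda\delta\Big\},
$$

define

$$
\sigma_i^x(x,t)=q_i(x)\,\eta\Big(\frac{t-c_i(x)}{\delta}\Big),\qquad
\sigma_i^t=\frac{|\sigma_i^x|^2}{4\alpha}-r_i . \tag{9}
$$

Here $r_i\in C_c^\infty(\Omega\times\mathbb R)$ is any function with $0\le r_i\le\varrho_i$. When $q$ and $c$ are merely Borel, $\Phi(\sigma)$ denotes the right-hand side of (7).

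**Proposition 1.** *For all Borel maps $q:\Omega\to Z_\delta$ and $c:\Omega\to\mathbb R^k$, the field (9) satisfies $\Phi(\sigma)\le\mathcal F(\mathbf 1_u)$.*

*Proof.* If $q$ and $c$ are smooth and compactly supported, so is $\sigma$. It satisfies (5) because $r_i\le\varrho_i$, and (6) because

$$
\sum_i\int_{\mathbb R}|\sigma_i^x(x,t)|\,dt=\delta\sum_i|q_i(x)|\le\lambda .
$$

Thus $\sigma\in\mathcal K$, and the claim holds.

In general, keep $\delta$ and the $r_i$ fixed, and approximate $(q,c)$ by (A) with $Z=Z_\delta\times\mathbb R^k$ and the finite measure

$$
\mu=dx+|u^+-u^-|\,\mathcal H^{n-1}\llcorner J_u .
$$

The approximations converge Lebesgue-a.e. in $\Omega$ and $\mathcal H^{n-1}$-a.e. on $J_u$. At each $x$, the integrands in (7) are continuous functions of $(q(x),c(x))$. The fields are uniformly bounded, so these integrands are dominated by constant multiples of $1+|\nabla u|$ and $|u^+-u^-|$, respectively. Both bounds are integrable, and the inequality passes to the limit by dominated convergence. $\square$

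**Theorem 1.** *For every measurable $f:\Omega\to\mathbb R^k$ and every $u\in SBV(\Omega;\mathbb R^k)$, we have $\mathcal F(\mathbf 1_u)=E(u)$ in $[0,\infty]$. In particular, if $f$ is continuous at almost every point, then*

$$
\mathcal F(\mathbf 1_u)=MS^{\alpha,\lambda}(u).
$$

*Proof.* In view of (8), we need the lower bound. As $\delta\downarrow0$, the sets

$$
A_\delta=\{x\in\Omega\setminus J_u:\ 2\alpha\nabla u\in Z_\delta\},\qquad
B_\delta=\{x\in J_u:\ \max_i|u_i^+-u_i^-|\ge2\delta\}
$$

increase to $\Omega\setminus J_u$ and $J_u$. Take $c=u$ off $J_u$ and $c=\frac12(u^++u^-)$ on $J_u$, and choose $q$ as follows.

- On $A_\delta$, let $q=2\alpha\nabla u$. Since $\eta(0)=1$, the $i$-th volume integrand in (7) equals $\alpha|\nabla u_i|^2+r_i(x,u_i)$.
- On $B_\delta$, let $j=j(x)$ be the first index with $|u_j^+-u_j^-|\ge2\delta$. Put $q_j=\frac\lambda\delta\operatorname{sign}(u_j^+-u_j^-)\,\nu_u$, and $q_i=0$ for $i\ne j$. The whole bump lies between $u_j^-$ and $u_j^+$. Since $\int\eta=1$, the jump integrand in (7) equals $\lambda$.
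- Elsewhere, let $q=0$. Only the terms $r_i(x,u_i)$ remain.

Both maps are Borel and $q$ takes values in $Z_\delta$. Proposition 1 therefore gives

$$
\mathcal F(\mathbf 1_u)\ \ge\ \sum_i\int_\Omega r_i(x,u_i)\,dx+\alpha\int_{A_\delta}|\nabla u|^2\,dx+\lambda\,\mathcal H^{n-1}(B_\delta). \tag{10}
$$

Let $\delta\downarrow0$, using monotone convergence. Then let $r_i\to\underline\varrho_i$ as in (B), using Fatou's lemma. This yields $\mathcal F(\mathbf 1_u)\ge E(u)$.

If $f$ is continuous at $x$, then $\varrho_i$ is continuous at $(x,t)$ for every $t$, so $\underline\varrho_i(x,\cdot)=\varrho_i(x,\cdot)$. The second assertion follows. $\square$

This completes the proof of the main theorem. The rest of the section examines its hypothesis and its variants.

### 3.3. Discontinuous Input Images

Some condition on $f$ is unavoidable in (2). Let $k=1$, and let $f$ be the indicator of a compact nowhere dense set $C\subset\Omega$ of positive measure. As $f$ vanishes on a dense set, $\underline\varrho_1(x,0)=0$ for all $x$. For $u=0$ we get

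$$
\mathcal F(\mathbf 1_u)=0<|C|=MS^{\alpha,\lambda}(u).
$$

Modifying $f$ on a null set does not change this. The next result shows that the hypothesis in Theorem 1 is sharp for bounded images, and that it comes only from the continuity of the fields.

**Proposition 2.**

*(i) If $f$ is bounded and measurable, then (2) holds if and only if $f$ is continuous at almost every point.*

*(ii) If $\mathcal K$ is enlarged to all bounded, compactly supported Borel fields satisfying (5) and (6), then (2) holds for every Borel $f$.*

*Proof.* (i) Sufficiency is Theorem 1. Conversely, apply (2) and Theorem 1 to the constant maps $u=(\tau,\dots,\tau)$ with $\tau\in\mathbb Q$. Their energies are finite and $\underline\varrho_i\le\varrho_i$. Hence, for $x$ outside one null set, $\underline\varrho_i(x,\tau)=\varrho_i(x,\tau)$ for all $i$ and all rational $\tau$.

Fix such an $x$, and suppose that $x_l\to x$ and $f_i(x_l)\to b$. Then

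$$
(\tau-f_i(x))^2=\underline\varrho_i(x,\tau)\le\lim_l\varrho_i(x_l,\tau)=(\tau-b)^2 .
$$

Letting $\tau\to b$ gives $b=f_i(x)$. Since $f_i$ is bounded, it is continuous at $x$.

(ii) Formula (7) identifies the Radon measures $D\mathbf 1_{u_i}$, so it extends to the enlarged class. The upper bound follows as before, with $\varrho_i$ in place of $\underline\varrho_i$. In Proposition 1 and (10), we may now take $r_i=\min(\varrho_i,l)$ on $Q_l$ and $r_i=0$ elsewhere, for compact sets $Q_l$ increasing to $\Omega\times\mathbb R$. Let $\delta\downarrow0$ and $l\to\infty$. $\square$

### 3.4. Generalizations and Variants

The same field proves the extension announced in [11, Section 3.4]. Let $\varrho_i:\Omega\times\mathbb R\to\mathbb R$ be continuous. Let $\varphi_i:\mathbb R^n\to\mathbb R$ be convex, with $\varphi_i(tp)/t\to\infty$ as $t\to\infty$ for each $p\ne0$. Its convex conjugate $\varphi_i^*$ is then finite everywhere [10, Corollary 13.3.1], hence continuous. Replace (5) by

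$$
\sigma_i^t\ge\varphi_i^*(\sigma_i^x)-\varrho_i. \tag{11}
$$

**Proposition 3.** *Suppose that the resulting set $\mathcal K$ is nonempty, as it is when $\varrho_i,\varphi_i\ge0$. Then for all $u\in SBV(\Omega;\mathbb R^k)$,*

$$
\mathcal F(\mathbf 1_u)=\sum_i\int_\Omega\big(\varrho_i(x,u_i)+\varphi_i(\nabla u_i)\big)\,dx+\lambda\,\mathcal H^{n-1}(J_u).
$$

*Proof.* By moving a constant from $\varphi_i$ to $\varrho_i$, we may assume $\inf\varphi_i=0$, that is, $\varphi_i^*(0)=0$. Since $\mathcal K\neq\emptyset$, condition (11) forces $\varrho_i\ge0$ outside a compact set. Choose $\psi_i\in C_c^\infty(\Omega\times\mathbb R)$ with $\varrho_i+\psi_i\ge0$. Replacing $(\varrho_i,\sigma_i^t)$ by $(\varrho_i+\psi_i,\sigma_i^t-\psi_i)$ adds the same finite number to both sides of the claim. So we may also assume $\varrho_i\ge0$.

The upper bound follows from (7), (6) and $a\cdot p-\varphi_i^*(a)\le\varphi_i(p)$. For the lower bound, keep $\sigma_i^x$ as in (9) and take

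$$
\sigma_i^t(x,t)=s_i(x)\,\eta\Big(\frac{t-c_i(x)}\delta\Big)-r_i(x,t).
$$

Here $(q,s)$ takes values in the compact convex set

$$
\{(q,s):\ q\in Z_\delta,\ \ \varphi_i^*(q_i)\le s_i\le S\ \text{ for all }i\},\qquad S=\max_i\max_{|a|\le\lambda/\delta}\varphi_i^*(a),
$$

which contains $0$. Convexity gives $\varphi_i^*(\theta q_i)\le\theta s_i$ for $0\le\theta\le1$, so (11) holds. The proof of Proposition 1 now applies to the parameters $(q,s,c)$.

In the proof of Theorem 1, replace $2\alpha\nabla u_i$ by the subgradient of $\varphi_i$ at $\nabla u_i$ of least norm, both in $q$ and in the definition of $A_\delta$. This selection is Borel, being the pointwise limit of the continuous Yosida approximations of $\partial\varphi_i$. Set $s_i=\varphi_i^*(q_i)$ everywhere. On $A_\delta$ we have $q_i\cdot\nabla u_i-s_i=\varphi_i(\nabla u_i)$. Thus (10) holds with $\sum_i\varphi_i(\nabla u_i)$ in place of $\alpha|\nabla u|^2$, and the same limits finish the proof. $\square$

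**The linear complexity variant.** In [11, Section 4], constraint (6) is strengthened to save computation. One requires $\sigma_i^x=\partial_tp_i$ with $|p_i(x,t)|\le\frac12m_i(x)$ and $\sum_im_i\le\lambda$. The fields (9) meet this requirement with

$$
m_i=\delta|q_i|,\qquad p_i=\delta q_i\Big(\int_{-\infty}^{(t-c_i)/\delta}\eta(\tau)\,d\tau-\frac12\Big).
$$

Hence Theorem 1 also holds for this smaller constraint set, before discretization.

## 4. Conclusion

The convex representation of the vectorial Mumford-Shah functional follows from testing with one bump per channel. Its height recovers the gradient term, and its mass recovers the jump term. The parameters are subject only to a fixed convex constraint, so they can be smoothed without reference to the geometry of the jump set. Smooth fields see the lower semicontinuous envelope of the data term, and therefore recover the full energy for images that are continuous almost everywhere.

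## References

[1] G. Alberti, G. Bouchitté, and G. Dal Maso. The calibration method for the Mumford-Shah functional and free-discontinuity problems. *Calc. Var. Partial Differential Equations*, 16(3):299–333, 2003. Numbering as in arXiv:math/0105013.

[2] G. Alberti and C. Mantegazza. A note on the theory of SBV functions. *Boll. Un. Mat. Ital. B (7)*, 11:375–382, 1997.

[3] L. Ambrosio. A new proof of the SBV compactness theorem. *Calc. Var. Partial Differential Equations*, 3:127–137, 1995.

[4] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[5] G. Bouchitté and M. Valadier. Integral representation of convex functionals on a space of measures. *J. Funct. Anal.*, 80:398–420, 1988.

[6] M. Carioni. A convex decomposition formula for the Mumford-Shah functional in dimension one. arXiv:1610.01846, 2016.

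[7] M. Carioni and G. Patrini. A non-zero gap for the planar Mumford-Shah convex lifting and the nonexistence of crack-tip calibrations. arXiv:2611.26245, 2026.

[8] A. Chambolle. Convex representation for lower semicontinuous envelopes of functionals in $L^1$. *J. Convex Anal.*, 8(1):149–170, 2001.

[9] T. Pock, D. Cremers, H. Bischof, and A. Chambolle. An algorithm for minimizing the Mumford-Shah functional. In *ICCV*, 2009.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] E. Strekalovskiy, A. Chambolle, and D. Cremers. A convex representation for the vectorial Mumford-Shah functional. In *CVPR*, 2012.
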